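# Semidefinite Programs Find the Logarithm in an Electric Grid: The Optimal Size Is Θ(log log(1/ε))

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the smallest second-order cone program approximating the logarithm within $\epsilon$ has size $\Theta(\log\log(1/\epsilon))$. This answers a question of Fawzi, Saunderson and Parrilo, whose construction has size $O(\sqrt{\log(1/\epsilon)})$. The upper bound also holds for the matrix logarithm, and it extends to quantum relative entropy, real matrix powers and the Karcher mean. We obtain it by approximating the logarithm with the effective resistance of a square grid and expanding that resistance as a product. The lower bound holds for all semidefinite programs. We also prove that every strongly convex function built from arithmetic, $\exp$ and $\log$ has an exact description by exponential and second-order cones on any polytope. Every such function therefore has second-order cone approximations of size $O(\log\log(1/\epsilon))$.

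## 1 Introduction

Entropy maximization, geometric programming and many problems in quantum information are convex programs involving the logarithm of a number or a matrix. Semidefinite programs describe only semialgebraic sets, so they must approximate the logarithm. Fawzi, Saunderson and Parrilo (2019) gave the standard construction, which combines repeated square roots with Gaussian quadrature.

Their paper closes by asking how small such a program can be. Let $s(\epsilon)$ be the least $s$ for which some concave function, within $\epsilon$ of $\log$ on $[1/e,e]$, has a hypograph that is a projection of an affine section of $(\mathbb S^2_+)^s$. Here $\mathbb S^2_+$, the cone of $2\times2$ positive semidefinite matrices, is the three-dimensional second-order cone. They proved $s(\epsilon)=O(\sqrt{\log(1/\epsilon)})$, and asked for the true order and for lower bounds. To our knowledge, that upper bound has not been improved.

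A similar doubly logarithmic rate appears in the work of Cheng, Carin and Sra (2025) on electric flow in linear Transformers. Building the inverse of a graph Laplacian one term per layer takes $\log(1/\epsilon)$ layers. They reduce this to $\log\log(1/\epsilon)$ by letting each layer contribute one *factor* of

$$\frac1{1-z}=\prod_{j\ge0}\bigl(1+z^{2^j}\bigr).\tag{1}$$

Our construction can be written in a similar form, with matrix inequalities in place of layers. This requires a network whose resistance is a logarithm. It also requires a product that can be generated by concave, increasing operations, since a semidefinite program cannot multiply its variables. The square grid has both properties. Its product expansion is Gauss's arithmetic-geometric mean (AGM), and each factor costs one matrix inequality.

### 1.1 Summary of Contributions

1. **Upper bound.** Lemma 2 approximates the logarithm of a $d\times d$ matrix with spectrum in $[1/\kappa,\kappa]$ using at most $2\log_2\log(4\kappa/\epsilon)+4$ matrix inequalities of order $2d$. It has three consequences.
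   - (a) Corollary 3 gives the same count for quantum relative entropy.
   - (b) Corollary 4 treats Karcher means and real powers.
   - (c) Corollary 5 gives linear programs of nearly optimal size.
2. **Lower bound.** Lemma 6 shows that every semidefinite approximation of the logarithm has $\Omega(\log\log(1/\epsilon))$ matrix entries. Hence $s(\epsilon)=\Theta(\log\log(1/\epsilon))$ (Corollary 7).
3. **General functions.** Lemma 8 extends the upper bound to all strongly convex exp-log functions, in any fixed number of variables.

| Result | Target | What is counted | Earlier | Here |
|---|---|---|---|---|
| 2, 6, 7 | Scalar logarithm | Blocks of order $2$ | $O(\sqrt n)$ | $\Theta(\log n)$ |
| 2 | Matrix logarithm | Blocks of order $2d$ | $O(\sqrt n)$ | $2\log_2n+O(1)$ |
| 3 | Quantum relative entropy | Blocks of order $2d^2$ | $O(\sqrt n)$ | $2\log_2n+O(1)$ |
| 4 | Karcher mean of $m$ matrices | Blocks of order $\le2d$ | | $O(m\log n)$ |
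| 5 | Scalar logarithm | Linear inequalities | $O(n^{3/2})$ | $O(n\log n)$ |
| 8 | Strongly convex exp-log function | Blocks of order $\le2$ | | $O(\log n)$ |

*Table 1: Size for error $e^{-n}$ on a fixed domain.*

### 1.2 Related Work

The closest work is Fawzi, Saunderson and Parrilo (2019). Besides treating the logarithm, they show that the AGM itself has semidefinite approximations of size $O(\log\log(1/\epsilon))$ on a fixed interval. Computing logarithms from the AGM is due to Salamin and Brent (see Brent, 1976), and Cardoso and Ralha (2016) study it for matrices. Our upper bound is a short combination of these two lines of work. What we add is that the whole computation, including its tiny starting value and its final reciprocal, is a semidefinite program of doubly logarithmic size.

Fawzi and Saunderson (2017) represent rational matrix powers exactly, with size logarithmic in the denominator of the exponent. Ye and Xie (2021) study second-order cone and polyhedral approximations of the exponential cone. The bound $O(n^{3/2})$ in Table 1 results from applying Ben-Tal and Nemirovski (2001) to each of $O(\sqrt n)$ cones.

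Lower bounds through the algebraic degree of a boundary appear in Gouveia, Parrilo and Thomas (2013) and Fawzi and Safey El Din (2018). We combine that method with a crude transcendence estimate. Sharp estimates of this type are in Coman and Poletsky (2003).

Helton and Nie (2010) showed that positive curvature yields semidefinite representations of semialgebraic convex sets. Scheiderer (2021, 2025) obtained second-order cone representations by decomposing Taylor remainders locally. Lemma 8 follows that approach and extends it to transcendental functions.

## 2 Preliminaries and Notation

### 2.1 Lifts

A *lift* of a set $\mathcal S$ is a description

$$\mathcal S=\{v:\ (v,Z_1,\dots,Z_s)\in\mathcal A\ \text{ for some }Z_1,\dots,Z_s\succeq0\},$$

where $\mathcal A$ is an affine subspace. The matrices $Z_i$ are its *blocks*, and its *dimension* is their total number of entries. Any system of linear matrix inequalities with auxiliary variables has this form, because the auxiliary variables can be eliminated linearly. A lift is *polyhedral* if all blocks have order 1. Coefficients may be arbitrary real numbers.

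A set $\mathcal S$ *$\epsilon$-approximates* a concave function $f$ on a domain if, for every $x$ in the domain,

$$\tau\le f(x)-\epsilon\ \Longrightarrow\ (x,\tau)\in\mathcal S\ \Longrightarrow\ \tau\le f(x)+\epsilon .$$

For convex functions we use the corresponding definition with epigraphs. The *exponential cone* is the closure of $\{(w_0,w_1,w_2):w_0,w_2>0,\ w_1\le w_0\log(w_2/w_0)\}$.

### 2.2 Means

For positive definite $X,Y$, the *perspective* of $f$ is

$$P_f(X,Y):=X^{1/2}f(X^{-1/2}YX^{-1/2})X^{1/2}.$$

Thus $P_{\log}(I,Y)=\log Y$, and $-P_{\log}$ is the operator relative entropy. The geometric mean $X\#Y$ is the perspective of the square root. It equals $(XY)^{1/2}$ when $X$ and $Y$ commute.

**Fact 1** (Ando, 1979). *For $A,B\succ0$, the matrix $A\#B$ is the largest Hermitian $W$ with $\begin{bmatrix}A&W\\W&B\end{bmatrix}\succeq0$.*

For $a_0,b_0>0$, the AGM iteration is

$$a_{j+1}=\frac{a_j+b_j}2,\qquad b_{j+1}=\sqrt{a_jb_j}.\tag{2}$$

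Both sequences converge to the same limit $M(a_0,b_0)$.

**Fact 2** (Gauss; see Borwein and Borwein, 1987, Chapter 1).

$$\frac{\pi}{2M(a,b)}=\int_0^{\pi/2}\frac{d\theta}{\sqrt{a^2\sin^2\theta+b^2\cos^2\theta}}=\int_0^\infty\frac{dt}{\sqrt{(t^2+a^2)(t^2+b^2)}}.$$

## 3 Semidefinite Programs Can Implement a Multiplicative Expansion

Section 3.1 gives the scalar expansion, Section 3.2 turns it into matrix inequalities, and Section 3.3 gives applications. The proofs are in Appendix A.

### 3.1 Expanding the Resistance of a Grid

**Motivation: Effective Resistance.** Let $\mathcal L$ be the Laplacian of $\mathbb Z^2$ with unit conductances. Connect every vertex to the ground with conductance $\mu>0$. A classical calculation gives the resistance between one vertex and the ground:

$$\bigl[(\mathcal L+\mu I)^{-1}\bigr]_{00}=\frac1{M(8+\mu,\ \mu)}.\tag{3}$$

As $\mu\to0$, the current spreads over a large planar region and the resistance grows like $\log(1/\mu)$. With $k=\mu/(8+\mu)$, the rescaled resistance is

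$$G(k):=\frac{\pi}{2M(1,k)}.$$

**Lemma 1** (Multiplicative Expansion for the Grid). *Let $0<k\le1$. Run (2) from $(a_0,b_0)=(1,k)$, and put $z_j=(a_j-b_j)/(a_j+b_j)$.*

1. *$|G(k)-\log(4/k)|\le\sqrt k$.*
2. *$G(k)=\frac\pi2\prod_{j\ge0}(1+z_j)$, and $z_{j+1}\le z_j^2$. Truncating after $L$ factors gives $\pi/(2a_L)$, and*
$$0\le G(k)-\frac{\pi}{2a_L}\le z_LG(k).$$
3. *If $J\ge0$ and $2^J\ge\log(1/k)$, then $z_{J+i}\le\exp(-\frac34\cdot2^i)$ for all $i\ge0$.*

**Discussion.** These estimates are classical in substance, and our proof of the first follows Newman (1985). The second says that the product converges at least as fast as (1).

The third is needed because $k$ will be of order $\epsilon^2$. With a gap that small, (1) uses about $\log(1/k)$ factors before it starts to converge. For the grid, about $\log\log(1/k)$ factors suffice.

### 3.2 One Matrix Inequality per Factor

Fix $\kappa\ge1$ and $0<\epsilon\le1/2$, and set

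$$n=\log\frac{4\kappa}\epsilon,\qquad\delta=\frac{\epsilon^2}{4\kappa},\qquad L=2\lceil\log_2(2n)\rceil\le2\log_2n+4.$$

For $x>0$, let $a_j(x),b_j(x)$ be the iterates of (2) started at $(1,\delta x)$. Define

$$r(x):=\log\frac4\delta-\frac{\pi}{2a_L(x)}.$$

Given Hermitian $d\times d$ matrices $X,Y,T$, introduce Hermitian variables $B_1,\dots,B_{L-1}$. Use the abbreviations $A_0=X$, $B_0=\delta Y$ and $A_{j+1}=(A_j+B_j)/2$. Our program consists of the $L$ inequalities

$$\begin{bmatrix}A_j&B_{j+1}\\B_{j+1}&B_j\end{bmatrix}\succeq0\quad(0\le j\le L-2),\qquad
\begin{bmatrix}A_L&X\\X&\frac2\pi\bigl(\log(4/\delta)X-T\bigr)\end{bmatrix}\succeq0.\tag{4}$$

**Lemma 2** (Matrix Logarithm). *We have $|r(x)-\log x|\le\epsilon$ on $[1/\kappa,\kappa]$. For every $d$ and all $X,Y\succ0$, system (4) is feasible if and only if $T\preceq P_r(X,Y)$. If $X/\kappa\preceq Y\preceq\kappa X$, then*

$$-\epsilon X\preceq P_r(X,Y)-P_{\log}(X,Y)\preceq\epsilon X.$$

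**Discussion.** The program never forms the factors $1+z_j$. It stores the reciprocal $a_j$ of their running product, which plays the role of a conductance. Each update is concave and increasing, and so is the final map $a\mapsto-1/a$. Relaxing the updates to inequalities therefore loses nothing.

The size is doubly logarithmic in $\kappa$ as well as in $1/\epsilon$. The bound concerns size only. The coefficient $\delta$ is small, and we make no claim about floating-point solvers.

### 3.3 Entropies, Means and Linear Programs

The quantum relative entropy is $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$. The reduction used by Fawzi, Saunderson and Parrilo (2019) gives the following.

**Corollary 3** (Quantum Relative Entropy). *On pairs of $d\times d$ density matrices $\rho,\sigma\succeq I/\kappa$, the function $D$ is $\epsilon$-approximated by a lift with $L$ blocks of order $2d^2$ and one linear inequality.*

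For positive weights $w_1,\dots,w_m$ with sum 1, the *Karcher mean* $\Lambda$ of $Y_1,\dots,Y_m\succ0$ is the unique $X\succ0$ with $\sum_iw_iP_{\log}(X,Y_i)=0$. For the pair $(I,Y)$ with weights $(1-\alpha,\alpha)$, it is $Y^\alpha$.

**Corollary 4** (Karcher Means and Real Powers). *There is a system of $mL+4$ linear matrix inequalities of order at most $2d$, in $Y_1,\dots,Y_m,T$ and auxiliary variables, such that whenever $I\preceq Y_i\preceq\kappa I$ for all $i$,*

$$T\preceq\Lambda\ \Longrightarrow\ \text{the system is feasible}\ \Longrightarrow\ T\preceq e^{2\epsilon}\Lambda.$$

**Corollary 5** (Linear Programs). *A polyhedral lift with $O(n\log n)$ inequalities $2\epsilon$-approximates $\log$ on $[1/\kappa,\kappa]$.*

**Discussion.** The count in Corollary 4 is independent of the weights, which may be irrational.

For fixed $\kappa>1$, Corollary 5 is optimal up to the factor $\log n$, by the usual counting argument. A lift with $s$ inequalities has at most $2^s$ faces, so its projection has at most $2^s$ edges. An edge can follow the logarithm only over a length $O(\sqrt\epsilon)$. Hence $s=\Omega(\log(1/\epsilon))$.

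## 4 No Semidefinite Program Is Asymptotically Smaller

The next bound allows blocks of any order and coefficients that depend arbitrarily on $\epsilon$.

**Lemma 6** (Lower Bound). *There is an absolute constant $c>0$ such that, for $0<\epsilon\le1/4$, every lift that $\epsilon$-approximates $\log$ on $[1,e]$ has dimension at least $c\log\log(1/\epsilon)$.*

A lift with $s$ blocks of order 2 has dimension $4s$. For the upper bound, take $d=1$, $X=1$ and $\kappa=e$ in (4). All variables are then affine functions of the block entries, so (4) is a projection of an affine section of $(\mathbb S^2_+)^L$. This proves our main conclusion.

**Corollary 7** (Optimal Size). *For $0<\epsilon\le1/4$,*

$$\frac c4\log\log\frac1\epsilon\ \le\ s(\epsilon)\ \le\ 2\log_2\log\frac{4e}\epsilon+4.$$

**Discussion.** The proof of Lemma 6 is in Appendix B. The boundary of a planar set with a lift of dimension $N$ lies on a curve of degree $2^{O(N)}$. A curve of degree $D$ cannot stay closer to the logarithm than $\exp(-D^{O(1)})$.

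We do not determine the leading constant of $s(\epsilon)$. A gap also remains if size is measured by the order of a single block: the optimum then lies between $\Omega(\sqrt{\log\log(1/\epsilon)})$ and $O(\log\log(1/\epsilon))$.

## 5 From the Logarithm to Strongly Convex Exp-Log Functions

**Motivation: Convexity without Composition Rules.** The function $e^x-x^2/4$ is convex on $[0,1]$. Its formula subtracts one convex function from another, so the usual composition rules do not produce a conic description. We show that strong convexity is enough, whatever the form of the expression.

An *exp-log function* is obtained from constants and coordinates by finitely many sums, products, exponentials, and logarithms of positive functions. This includes real powers of positive functions, and reciprocals $1/h=h\exp(-\log h^2)$ of nonvanishing ones.

**Lemma 8** (Exp-Log Functions). *Let $f$ be an exp-log function on a neighborhood of a polytope $\Pi\subset\mathbb R^p$, with $\nabla^2f\succ0$ on $\Pi$.*

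1. *The epigraph of $f$ on $\Pi$ is exactly a projection of a set defined by finitely many linear, $\mathbb S^2_+$ and exponential cone constraints.*
2. *For $0<\epsilon\le1/4$, the function $f$ is $\epsilon$-approximated on $\Pi$ by a lift with $O_{f,\Pi}(\log\log(1/\epsilon))$ blocks of order at most 2.*

**Discussion.** Appendix C proves this by writing the gap between $f$ and its tangent planes, locally, as a finite positive combination of the corresponding gaps for $u^2$ and $e^u$. The second part then follows from Lemma 2. The example $f=-\log$ shows that the order cannot be improved for this class. The implied constant comes from a compactness argument and is not explicit.

## A Proofs for Section 3

### A.1 The Grid

**Proof of (3).** By the Fourier transform, the left side is the average of $(4+\mu-2\cos\theta-2\cos\phi)^{-1}$ over the torus. The substitution $(\theta,\phi)=(\alpha+\beta,\alpha-\beta)$ preserves uniform measure and turns the denominator into $4+\mu-4\cos\alpha\cos\beta$. Averaging over $\beta$ gives

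$$\bigl((4+\mu)^2\sin^2\alpha+\mu(8+\mu)\cos^2\alpha\bigr)^{-1/2}.$$

By Fact 2, the average over $\alpha$ is $1/M(4+\mu,\sqrt{\mu(8+\mu)})$. These two arguments result from one step of (2) applied to $(8+\mu,\mu)$. ∎

**Proof of Lemma 1.** *Part 1.* Use the second integral in Fact 2. The substitution $t\mapsto k/t$ shows that $(0,\sqrt k)$ and $(\sqrt k,\infty)$ contribute equally. On the first interval, $(1+t^2)^{-1/2}\in[1-k/2,1]$. Also,

$$2\int_0^{\sqrt k}\frac{dt}{\sqrt{t^2+k^2}}=\log\frac4k+2\log\frac{1+\sqrt{1+k}}2,$$

and the last term lies in $[0,k/2]$. Since $\log(4/k)>1$, we get $|G(k)-\log(4/k)|\le\frac k2\log(4/k)$. Applying $\log y\le y/e$ at $y=2/\sqrt k$ bounds this by $(2/e)\sqrt k$.

*Part 2.* We have $1+z_j=a_j/a_{j+1}$, so the product telescopes as claimed. Next,

$$z_{j+1}=\frac{(a_j-b_j)^2}{(\sqrt{a_j}+\sqrt{b_j})^4}\le z_j^2.$$

By (1), the omitted factors satisfy

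$$1\le\prod_{j\ge L}(1+z_j)\le\prod_{i\ge0}\bigl(1+z_L^{2^i}\bigr)=\frac1{1-z_L}.$$

Thus $(1-z_L)G(k)\le\pi/(2a_L)\le G(k)$.

*Part 3.* Since $a_{j+1}\le a_j$, we have $a_{j+1}/b_{j+1}\le\sqrt{a_j/b_j}$. Hence $\log(a_J/b_J)\le2^{-J}\log(1/k)\le1$, and

$$z_J=\tanh\bigl(\tfrac12\log(a_J/b_J)\bigr)\le\tanh\tfrac12<e^{-3/4}.$$

Now apply $z_{j+1}\le z_j^2$ repeatedly. ∎

### A.2 The Matrix Logarithm

**Proof of Lemma 2.** Let $x\in[1/\kappa,\kappa]$ and $k=\delta x$. Then $\sqrt k\le\epsilon/2$ and $\log(4/k)\le2n$. Because $n\ge\log8>2$, part 1 of Lemma 1 gives $G(k)\le2n+1\le2e^{n/2}$. Part 3, with $J=i=L/2$, gives $z_L\le e^{-3n/2}$. Therefore

$$|r(x)-\log x|=\Bigl|\log\frac4k-\frac\pi{2a_L}\Bigr|\le\sqrt k+z_LG(k)\le\frac\epsilon2+2e^{-n}\le\epsilon.$$

The bound on $P_r-P_{\log}$ follows by applying this to the eigenvalues of $X^{-1/2}YX^{-1/2}$.

For the feasibility claim, replace every matrix $W$ by $X^{-1/2}WX^{-1/2}$. This reduces the claim to the case $X=I$.

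Suppose $T\preceq r(Y)$. Choose $B_j=b_j(Y)$, so that $A_j=a_j(Y)$. These matrices are positive definite and commute. The first $L-1$ inequalities hold by Fact 1, and the last holds by a Schur complement.

Conversely, suppose (4) holds. We show by induction that $A_j\preceq a_j(Y)$ and $B_j\preceq b_j(Y)$ whenever these are defined. Both are equalities for $j=0$, and the step for $A_{j+1}$ is immediate. Increasing the diagonal blocks in (4) gives

$$\begin{bmatrix}a_j(Y)&B_{j+1}\\B_{j+1}&b_j(Y)\end{bmatrix}\succeq0.$$

Fact 1 then yields $B_{j+1}\preceq b_{j+1}(Y)$. Finally, replace $A_L$ by $a_L(Y)$ in the last inequality. Its Schur complement gives $T\preceq r(Y)$. ∎

### A.3 Applications

**Proof of Corollary 3.** Put $X=\rho\otimes I$, $Y=I\otimes\bar\sigma$ and $v=\sum_ie_i\otimes e_i$. Then $X/\kappa\preceq Y\preceq\kappa X$. Since $X$ and $Y$ commute,

$$-v^*P_{\log}(X,Y)v=D(\rho\|\sigma),\qquad v^*Xv=1.$$

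Add the constraint $\tau\ge-v^*Tv$ to (4), and apply Lemma 2. ∎

**Proof of Corollary 4.** Yamazaki (2012) proved that $\sum_iw_i\log Y_i\preceq0$ implies $\Lambda\preceq I$. The Karcher mean commutes with inversion and with congruence. It follows that

$$\sum_iw_iP_{\log}(X,Y_i)\succeq0\ \Longrightarrow\ X\preceq\Lambda,\tag{5}$$

and likewise with both inequalities reversed. In particular, $I\preceq\Lambda\preceq\kappa I$.

Use $m$ copies of (4) to impose $T_i\preceq P_r(X,Y_i)$, and add

$$I\preceq X\preceq\kappa I,\qquad\sum_iw_iT_i+\epsilon X\succeq0,\qquad T\preceq X.$$

The error bound of Lemma 2 applies to each pair $(X,Y_i)$. If $T\preceq\Lambda$, then $X=\Lambda$ and $T_i=P_r(\Lambda,Y_i)$ are feasible.

Conversely, feasibility gives $\sum_iw_iP_{\log}(X,Y_i)+2\epsilon X\succeq0$. We also have

$$P_{\log}(e^{-2\epsilon}X,Y)=e^{-2\epsilon}\bigl(P_{\log}(X,Y)+2\epsilon X\bigr).$$

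So (5) gives $e^{-2\epsilon}X\preceq\Lambda$, and hence $T\preceq e^{2\epsilon}\Lambda$. ∎

**Proof of Corollary 5.** A real matrix $\begin{bmatrix}a&w\\w&b\end{bmatrix}$ lies in $\mathbb S_+^2$ exactly when $\|(a-b,2w)\|\le a+b$. Ben-Tal and Nemirovski (2001) show that, for $0<\gamma\le1/2$, some subcone of $\mathbb S^2_+$ has a polyhedral lift with $O(\log(1/\gamma))$ inequalities and contains all matrices with

$$\|(a-b,2w)\|\le(1-\gamma)(a+b).\tag{6}$$

In (4), take $d=1$, $X=1$ and $Y=x$. Require each block to lie in this subcone, and add $\tau\le T$. Every feasible point satisfies $\tau\le r(x)\le\log x+\epsilon$.

For the other inclusion, put $\eta=\epsilon/(6n(L+1))$. Run (2) with each geometric mean multiplied by $1-\eta$, and call the iterates $\tilde a_j,\tilde b_j$. Monotonicity and homogeneity give

$$(1-\eta)^j(a_j,b_j)\le(\tilde a_j,\tilde b_j)\le(a_j,b_j).$$

Choose $B_j=\tilde b_j$ and $T=\log(4/\delta)-\pi/(2(1-\eta)\tilde a_L)$. Since $\pi/(2a_L)\le3n$ and $(1-\eta)^{-L-1}\le1+2(L+1)\eta$, we have $T\ge r(x)-\epsilon\ge\log x-2\epsilon$.

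Each block now satisfies $w^2\le(1-\eta)ab$, with $a,b\in[e^{-O(n)},e^{O(n)}]$. Thus $\|(a-b,2w)\|^2\le(a+b)^2-4\eta ab$, and (6) holds with $\gamma=e^{-O(n)}$, uniformly in $x$. The total number of inequalities is $O(nL)$. ∎

## B Proofs for Section 4

We use a special case of effective quantifier elimination.

**Fact 3** (Renegar, 1992). *Let $\Phi(v,u)$ be a real polynomial of degree at most 4, with $v\in\mathbb R^2$ and $u\in\mathbb R^N$. Membership in $\{v:\exists u,\ \Phi(v,u)=0\}$ is determined by the signs of $2^{O(N)}$ polynomials in $v$, each of degree $2^{O(N)}$. The implied constants are absolute.*

**Proof of Lemma 6.** Let $\mathcal S$ be an $\epsilon$-approximation with a lift of dimension $N$. We may assume the blocks are real, since replacing Hermitian blocks by real ones multiplies $N$ by at most 4.

*Step 1: a curve containing the boundary.* Write $Z_i=U_iU_i^\top$ with $U_i$ square. Let $\Phi$ be the sum of the squares of the equations defining $\mathcal A$. Apply Fact 3, and let $F$ be the product of the nonzero polynomials it provides. Membership in $\mathcal S$ is locally constant wherever $F\ne0$, so $F$ vanishes on the boundary of $\mathcal S$.

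For $x\in[1,e]$, put $\varphi(x)=\sup\{\tau:(x,\tau)\in\mathcal S\}$. Then

$$F(x,\varphi(x))=0,\qquad|\varphi(x)-\log x|\le\epsilon.$$

The degree $D$ of $F$ satisfies $1\le D\le2^{O(N)}$. Scale $F$ so that its largest coefficient has absolute value 1, and set

$$m=(D+1)^2,\qquad H=m^{m^2},\qquad g(u)=F(e^u,u).$$

The mean value theorem in the second variable gives

$$|g(u)|\le\epsilon\,mD(2e)^D\le\epsilon H\qquad(0\le u\le1).\tag{7}$$

*Step 2: some derivative of $g$ is not small.* The $m$ functions $u^le^{ju}$, with $0\le j,l\le D$, form a basis of solutions of the order-$m$ equation $\prod_{j=0}^D(\partial_u-j)^{D+1}y=0$. So the matrix of their derivatives of orders $0,\dots,m-1$ at zero is invertible.

The entry for derivative order $i$ is $i(i-1)\cdots(i-l+1)j^{i-l}$ if $i\ge l$, and zero otherwise. It is an integer of size at most $m^{m-1}$. By Cramer's rule, the inverse has entries of size at most $(m-1)!\,m^{(m-1)^2}\le H/m$. One coefficient of $g$ in this basis has size 1. Hence

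$$|g^{(i)}(0)|\ge1/H\quad\text{for some }i<m.$$

*Step 3: comparison.* On the complex disc $|u|\le2$, we have $|g(u)|\le m(2e^2)^D\le m^{1+2D}$. Cauchy's estimate gives

$$i\,|g^{(i+1)}(u)|\le m^{m+2+2D}\le H\qquad(0\le u\le1).$$

Let $h=1/(2H^2)$. The $i$-th forward difference of $g$ at zero, with step $h$, equals $h^ig^{(i)}(\xi)$ for some $\xi\in[0,ih]\subset[0,1]$. At this point,

$$|g^{(i)}(\xi)|\ge\frac1H-hH=\frac1{2H}.$$

By (7), the same difference has size at most $2^i\epsilon H$. It follows that $1/\epsilon\le(4H^2)^{m+1}$. Therefore $\log(1/\epsilon)=O(m^3\log m)\le2^{O(N)}$. ∎

## C Proofs for Section 5

Fix $x_0\in\Pi$. In Sections C.1 and C.2, all functions are germs at $x_0$ or at $(x_0,x_0)$. Each identity is thus asserted on some neighborhood of that point.

### C.1 Certificates

Let $\mathcal R$ be the ring of finite sums $\sum_ia_i(x)b_i(y)$ with continuous $a_i,b_i$. Write

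$$\rho^0=\rho(x_0,x_0),\qquad\Delta h=h(x)-h(y),\qquad E(u)=e^u-1-u,\qquad Q=\|x-y\|^2.$$

Let $\mathcal C\subset\mathcal R$ consist of the finite sums of terms

$$a(x)b(y)(\Delta h)^2\qquad\text{and}\qquad a(x)b(y)E(\Delta h),\tag{8}$$

where $a,b,h$ are continuous and $a,b>0$. Write $K\le_{\mathcal C}K'$ when $K'-K\in\mathcal C$. Every positive semidefinite quadratic form in $x-y$ belongs to $\mathcal C$.

Call $K\in\mathcal R$ *bounded* if $\pm K\le_{\mathcal C}cQ$ for some $c>0$. Call it *negligible* if this holds for every $c>0$. Both classes are vector spaces, and every quadratic form in $x-y$ is bounded. Write $K\equiv K'$ when $K-K'$ is negligible.

**Lemma 9** (Freezing Coefficients). *Let $\rho\in\mathcal R$.*

1. *If $\rho^0>0$, then $\rho\,\mathcal C\subset\mathcal C$.*
2. *If $K$ is bounded, then $\rho K\equiv\rho^0K$.*

**Proof.** The difference $\rho-\rho^0$ is a finite sum of products $u(x)v(y)$ in which at least one factor vanishes at $x_0$. Split $\rho^0$ into positive parts, one for each product. For part 1, it suffices to write $c+uv$, with $c>0$, as a sum of products of positive functions.

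By symmetry, assume $u(x_0)=0$. Rescale the factors so that $|v|<1$ near $x_0$. We also have $|u|<c$ near $x_0$, and

$$c+uv=\tfrac12(c+u)(1+v)+\tfrac12(c-u)(1-v).$$

For part 2, we may assume $\rho^0=0$. Suppose $\pm K\le_{\mathcal C}cQ$. For every $c'>0$, part 1 gives

$$cc'Q\pm\rho K=\tfrac12(c'+\rho)(cQ\pm K)+\tfrac12(c'-\rho)(cQ\mp K)\in\mathcal C.\qquad∎$$

**Lemma 10** (Comparing the Two Kinds of Terms). *Let $u=\Delta h$ with $h$ continuous, and let $W=(e^u-1)^2$. Then $W\in\mathcal C$, and for every $c>0$,*

$$(\tfrac12-c)W\ \le_{\mathcal C}\ E(u)\ \le_{\mathcal C}\ (\tfrac12+c)W.$$

**Proof.** First, $W=e^{-2h(y)}(\Delta e^h)^2\in\mathcal C$. Choose an integer $q>\max\{1,1/(2c)\}$, and put $t=e^{u/q}$ and $V=(t-1)^2$. Then $t,1/t\in\mathcal R$, and $V\in\mathcal C$ for the same reason as $W$. The functions

$$\rho_1=\frac{(t^q-1)^2}{(t-1)^2},\qquad\rho_2=\frac{t^q-1-q(t-1)}{(t-1)^2}$$

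are polynomials in $t$, with $\rho_1^0=q^2$ and $\rho_2^0=q(q-1)/2$. We have

$$W=\rho_1V,\qquad E(u)=\rho_2V+qE(u/q),\qquad E(u/q)+E(-u/q)=V/t.$$

Consequently,

$$E(u)-(\tfrac12-c)W=\bigl(\rho_2-(\tfrac12-c)\rho_1\bigr)V+qE(u/q),$$

$$(\tfrac12+c)W-E(u)=\bigl((\tfrac12+c)\rho_1-\rho_2-q/t\bigr)V+qE(-u/q).$$

In both lines, the coefficient of $V$ equals $cq^2-q/2>0$ at $(x_0,x_0)$. Part 1 of Lemma 9 finishes the proof. ∎

### C.2 Taylor's Formula with Certificates

For smooth $h$, define

$$T_h=\Delta h-\nabla h(y)^\top(x-y),\qquad\ell_h=\nabla h(x_0)^\top(x-y),\qquad H_h=\tfrac12(x-y)^\top\nabla^2h(x_0)(x-y).$$

**Lemma 11.** *Every exp-log function $h$ satisfies $T_h\equiv H_h$.*

**Proof.** Call $h$ *good* if $T_h\equiv H_h$. In that case $T_h$ is bounded. Affine functions are good, and so are sums of good functions.

*Products.* Let $g,h$ be good, and expand

$$\Delta g\,\Delta h=T_g\,\Delta h+\bigl(\nabla g(y)^\top(x-y)\bigr)T_h+\sum_{i,j}\partial_ig(y)\,\partial_jh(y)\,(x_i-y_i)(x_j-y_j).$$

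By Lemma 9, the first two terms are negligible, and the coefficients in the sum can be frozen at $x_0$. Hence

$$\Delta g\,\Delta h\equiv\ell_g\ell_h.\tag{9}$$

It follows that

$$T_{gh}=g(y)T_h+h(y)T_g+\Delta g\,\Delta h\equiv g(x_0)H_h+h(x_0)H_g+\ell_g\ell_h=H_{gh}.$$

*Exponentials and logarithms.* Let $g=e^h$, and suppose one of $g,h$ is good. Put $u=\Delta h$ and $W=(e^u-1)^2$. We first show that $W\equiv\ell_h^2$.

If $g$ is good, this follows from $W=(\Delta g)^2/g(y)^2$, together with (9) and Lemma 9.

If $h$ is good, then $u^2\equiv\ell_h^2$ by (9). Write

$$W=(u+E(u))^2=u^2+\rho E(u),\qquad\rho=2u+E(u),$$

and note that $\rho^0=0$. Lemmas 9 and 10 give $\rho E(u)\le_{\mathcal C}E(u)\le_{\mathcal C}\frac34W$. Therefore $0\le_{\mathcal C}W\le_{\mathcal C}4u^2$. So $W$ is bounded, and hence so is $E(u)$. Then $\rho E(u)$ is negligible, and $W\equiv u^2\equiv\ell_h^2$.

In both cases $W$ is bounded, so Lemma 10 gives $E(u)\equiv\frac12W\equiv\frac12\ell_h^2$. Now compare the identities

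$$T_g=g(y)\bigl(T_h+E(u)\bigr),\qquad H_g=g(x_0)\bigl(H_h+\tfrac12\ell_h^2\bigr).$$

Freezing the coefficient $g(y)$ shows that $g$ is good if $h$ is. Dividing by $g(y)$ and freezing $1/g(y)$ shows the converse. ∎

### C.3 From Certificates to Lifts

**Proof of Lemma 8.** Choose $c>0$ so that $H_f-cQ$ is a positive semidefinite form. By Lemma 11,

$$T_f=(H_f-cQ)+(cQ+T_f-H_f)\in\mathcal C.$$

So there is a closed box $U$ centered at $x_0$ such that, on $U\times U$, the function $T_f$ is a finite sum of terms (8). Denote their data by $a_i,b_i,h_i$. We turn this sum into a lift by the factorization argument of Gouveia, Parrilo and Thomas (2013).

*A local lift.* For each term, introduce a variable $w^{(i)}=(w_0,w_1,w_2)$ and a linear form $\lambda_i(\cdot,y)$.

- For a square term, require $\begin{bmatrix}w_0&w_1\\w_1&w_2\end{bmatrix}\succeq0$, and put
$$\lambda_i(w,y)=w_2-2h_i(y)w_1+h_i(y)^2w_0.$$
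The intended value of $w$ is $a_i(x)\,(1,h_i(x),h_i(x)^2)$.
- For an exponential term, require $w_1\le w_0\log(w_2/w_0)$, and put
$$\lambda_i(w,y)=e^{-h_i(y)}w_2-w_0-w_1+h_i(y)w_0.$$
The intended value is $a_i(x)\,(1,h_i(x),e^{h_i(x)})$. Also require $1/\kappa\le w_0\le\kappa$ and $w_0/\kappa\le w_2\le\kappa w_0$, with $\kappa$ large enough that the intended values qualify for all $x\in U$.

These constraints make every $\lambda_i$ nonnegative. In the exponential case, this is because $\lambda_i\ge w_0E\bigl(\log(w_2/w_0)-h_i(y)\bigr)$.

Finally, impose $x\in U\cap\Pi$, $\tau\le\max_\Pi f$, and

$$\tau-f(y)-\nabla f(y)^\top(x-y)=\sum_ib_i(y)\,\lambda_i(w^{(i)},y)\qquad\text{for all }y\in U.\tag{10}$$

The equations (10) are affine in $(x,\tau,w)$, so finitely many of them imply the rest.

Let $\mathcal S_U$ be the projection onto $(x,\tau)$. The intended values show that $\mathcal S_U$ contains the graph of $f$ over $U\cap\Pi$. Setting $y=x$ in (10) shows that $\tau\ge f(x)$ on $\mathcal S_U$.

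*Gluing.* Cover $\Pi$ by finitely many such boxes. By convexity of $f$, the convex hull of the sets $\mathcal S_U$, plus the upward ray, is exactly the epigraph of $f$.

To describe this hull, homogenize each system with a weight $\theta_U\ge0$, require $\sum_U\theta_U=1$, and add the projected variables. A system with weight zero contributes only the zero vector, since $\mathcal S_U$ is nonempty and bounded. This proves part 1.

*Approximation.* Let $r$ be the function of Lemma 2 for range $\kappa$ and error $\eta\le1/2$. In each local system, replace every exponential constraint by

$$w_1-\eta w_0\le P_r(w_0,w_2).$$

By (4), this costs $O(\log\log(4\kappa/\eta))$ blocks of order 2. The intended values remain feasible, and now $\lambda_i\ge-2\eta\kappa$ for these terms. Setting $y=x$ in (10) gives $\tau\ge f(x)-C\eta$, where $C\ge1$ depends only on the finitely many local systems. Since $f-C\eta$ is convex, this inequality survives the gluing step. Taking $\eta=\epsilon/C$ proves part 2. ∎
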